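\documentclass[12pt]{article}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}{\hat f_n}

\begin{document}

\begin{center}
\Large\bf Depth based trimmed means:\\ sharp bandwidth and moment conditions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A multivariate trimmed mean can be formed by smoothing the sample with a kernel, discarding the region where the Tukey depth of the smoothed sample is below a given level, and averaging what is left. We find the exact conditions under which this estimator has the classical properties of the univariate trimmed mean. The data are iid in $\R^d$, $d\ge2$. The kernel is even, has an exponential moment and has a Lipschitz logarithm. No regularity is assumed of the distribution or of its depth contours.

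For bandwidths $h\le1$, the estimator is consistent for its smoothed population version under every distribution if and only if $nh^{d-1}\to\infty$. For a fixed bandwidth, it is asymptotically normal at rate $\sqrt n$, along all vanishing trimming levels and for all laws with $p$ finite moments, if and only if $p\ge d+1$. Again for a fixed bandwidth and vanishing levels, it has Gaussian concentration around the mean, uniformly over laws with a bounded central moment of order $p\ge2$, if and only if $p\ge(d+3)/2$. Both exponents equal the classical value $2$ when $d=1$. All three results come from one inequality for the mass that a convex set loses when its supporting halfspaces are moved.
\end{abstract}

\section{Introduction}

The univariate trimmed mean protects against outliers and asks very little of the data. For a fixed trimming proportion, its limit law is known for every distribution, see Stigler (1973). If the proportion tends to zero, a finite variance is enough for it to be asymptotically normal with the variance of the sample mean, see Cs\"org\H{o}, Horv\'ath and Mason (1986) and Griffin and Pruitt (1989). A finite variance is also enough for Gaussian concentration: after about $\log(1/\delta)$ points are removed from each end, the error is of order $\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$, see Oliveira, Orenstein and Rico (2025).

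In $\R^d$ the order is supplied by a depth function. Trimming by Tukey's halfspace depth was studied by Donoho and Gasko (1992). Limit theorems for the trimmed regions and means are given in Nolan (1992) and Mass\'e (2004, 2009), and for projection depth in Zuo (2006). Finer results on the regions can be found in Brunel (2019) and Ilienko, Molchanov and Turin (2023). These works keep the level fixed and assume a regular distribution. Vanishing levels appear in He and Einmahl (2017) and Singha, Kratz and Vadlamani (2025), who study the depth and its regions rather than the trimmed mean. Maller (1988) trims multivariate sums by a fixed family of sets. Multivariate estimators with Gaussian concentration are known, see Lugosi and Mendelson (2021) and Oliveira, Rico and Thompson (2026), but they are not averages over a Tukey depth region.

There is a simple obstacle to a theory based on moments alone. If the data lie on a sphere and are distinct, each has empirical Tukey depth $1/n$, and trimming removes either nothing or everything. Cholaquidis, Fraiman, Moreno and Perera (2025) compute both the depth and the average from a density estimate. They study consistency and the limit law at a fixed level, and they cite the univariate concentration result as part of their motivation. We show that their smoothing removes the obstacle, and we determine at what price. For iid data, Tukey depth and the kernels of Section \ref{hyp}, the results are as follows.

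\begin{enumerate}
\item For bandwidths $h\le 1$, the estimator is consistent for its smoothed population version under every distribution if and only if $nh^{d-1}\to\infty$ (Theorem \ref{cons}). This is weaker than the condition $nh^d\to\infty$ of density estimation.
\item For a fixed bandwidth and a fixed level below the maximal depth, it is asymptotically normal under every distribution. Along arbitrary vanishing levels, it is asymptotically equivalent to the sample mean, after centring, if $d+1$ moments are finite. No smaller number of moments guarantees even the rate $\sqrt n$ (Theorem \ref{tcl}).
\item For a fixed bandwidth and vanishing levels, it has Gaussian concentration over the laws with a bounded central moment of order $p\ge2$ if and only if $p\ge(d+3)/2$ (Theorem \ref{conc}).
\end{enumerate}

The reason for these exponents is geometric. A convex surface of size $R$ consists of at most about $(R/h)^{(d-1)/2}$ pieces that are flat at resolution $h$. We prove that a change of $\varepsilon$ in the depth moves a mass of order at most $\varepsilon$ across each piece. The bound is attained. A few outliers at distance $R$ can decide whether a much larger number of other observations is trimmed. Their effect per unit mass is then of order $R^{(d+1)/2}$, whereas on the sample mean it is of order $R$.

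\subsection{The smoothed trimmed mean}

Throughout, $d\ge2$ and
\[ m=(d-1)/2. \]
Let $X,X_1,X_2,\dots$ be iid with law $P$ on $\R^d$. Given a probability density $\kappa$ and $h>0$, put $\kappa_h(x)=h^{-d}\kappa(x/h)$ and
\[ f=\kappa_h*P,\qquad \fn(x)=\frac1n\sum_{i=1}^n\kappa_h(x-X_i). \]
The measures with densities $f$ and $\fn$ are denoted by $\mu$ and $\mu_n$. For a probability density $g$, the Tukey depth and the region of level $a>0$ are
\[ D(x,g)=\min_{u\in S^{d-1}}\int_{\ip{y-x}{u}\ge0}g(y)\,dy,\qquad K_a(g)=\{x:D(x,g)\ge a\}. \]
We define
\[ \Pi_a(g)=\int_{K_a(g)}x\,g(x)\,dx,\qquad M_a(g)=\int_{K_a(g)}g(x)\,dx,\qquad T_a(g)=\frac{\Pi_a(g)}{M_a(g)}, \]
with $T_a(g)=0$ if $M_a(g)=0$. The estimator of Cholaquidis et al.\ (2025), for Tukey depth and a kernel estimate, is $\Pi_a(\fn)$. Its normalised version $T_a(\fn)$ is translation equivariant whenever $M_a(\fn)>0$.

\begin{remark}
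The limit theorem of Cholaquidis et al.\ (2025) allows a general depth. It assumes twice differentiable, radially parametrised contours, Hadamard differentiability of the depth, and weak convergence of the density estimate as a process. We treat only Tukey depth and independent data, and make none of these assumptions. Our limit theorems are centred at the functional of $f=\kappa_h*P$. If $P$ is centrally symmetric, $T_a(f)$ is its centre for every $h$ and every $a<1/2$. The necessity statements concern classes of distributions: an individual law with fewer moments may behave well.
\end{remark}

\subsection{Road map}

Section \ref{hyp} lists the hypotheses on the kernel. The geometric inequality is proved in Section \ref{geom}. Section \ref{switch} describes the configuration behind all the counterexamples. Consistency, the asymptotic distribution and concentration are treated in Sections \ref{scons}, \ref{stcl} and \ref{sconc}.

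\section{Main hypotheses}\label{hyp}

Let $Z$ have density $\kappa$ and be independent of the data. We use two hypotheses.

\begin{itemize}
\item[\textbf{(H1)}] $\kappa$ is even, positive, bounded and continuous, and $\E e^{c\|Z\|}<\infty$ for some $c>0$.
\item[\textbf{(H2)}] $|\log\kappa(x)-\log\kappa(y)|\le L\|x-y\|$ for some $L$ and all $x,y$.
\end{itemize}

\begin{remark}
Both hold for $\kappa(x)\propto e^{-\|x\|}$ and for products of logistic densities. The Gaussian kernel satisfies only \textbf{(H1)}. This is enough for the consistency criterion and for all the counterexamples; see also Remark \ref{gauss}. We do not claim parts (a) and (b) of Theorem \ref{tcl} for that kernel.
\end{remark}

We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$ and $H(u,t)=\{y:\ip yu>t\}$. The letters $c,C$ denote positive constants that may change from line to line. If $g$ is a positive density and $0<a<1$, let $q_g(u,a)$ be the unique $t$ for which $H(u,t)$ has mass $a$. Then $0<D(\cdot,g)\le1/2$ and
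\begin{equation}\label{wulff}
K_a(g)=\{x:\ip xu\le q_g(u,a)\ \text{ for all }u\in S^{d-1}\}.
\end{equation}
Taking $u=x/\|x\|$ in the definition of $D$ gives
\begin{equation}\label{ball}
\int_{\|y\|\ge R}g<a\quad\Longrightarrow\quad K_a(g)\subset B_R.
\end{equation}

Let $Z_i$ be independent copies of $Z$, and let $\mu_n^*$ be the empirical measure of the points $X_i+hZ_i$, which are iid with law $\mu$. Since $\mu_n=\E(\mu_n^*\mid X_1,\dots,X_n)$, Jensen's inequality gives
\begin{equation}\label{jensen}
\E\sup_{\psi\in\Psi}\Big|\int\psi\,d(\mu_n-\mu)\Big|\le\E\sup_{\psi\in\Psi}\Big|\int\psi\,d(\mu_n^*-\mu)\Big|
\end{equation}
for every countable class $\Psi$ of integrable functions. The classes to which we apply this can be replaced by countable ones. Finally, with $\varphi(x)=(1,x)$, $K=K_a(f)$ and $K_n=K_a(\fn)$,
\begin{equation}\label{dec}
(M_a,\Pi_a)(\fn)-(M_a,\Pi_a)(f)=\int_K\varphi\,d(\mu_n-\mu)+\int\varphi\,(\one_{K_n}-\one_K)\,d\mu_n .
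\end{equation}

\section{On the level sets of $D$}\label{geom}

The first lemma groups supporting hyperplanes into nearly flat pieces. It adapts the argument of Dudley (1974) and Bronshtein and Ivanov (1975) for approximating convex bodies by polytopes. The map $(x,u)\mapsto x+u$ used in the proof also goes back to Minty (1962).

\begin{lem}\label{cover}
Let $k\ge1$ and $0<s\le A$. Let $(x_i)_{i\in I}$ be a bounded family in $\R^k$, and let $\ell_i(y)=t_i-\ip y{u_i}$ with $\|u_i\|=1$. Assume that
\[ 0\le\ell_i(x_j)\le A\quad\text{and}\quad \ell_i(x_i)\le s\qquad\text{for all }i,j\in I. \]
Then $I$ can be split into at most $C_k(A/s)^{(k-1)/2}$ classes such that $\ell_i(x_j)\le9ks$ and $\ip{u_i}{u_j}\ge1/2$ whenever $i,j$ are in the same class.
\end{lem}

\begin{proof}
After splitting $I$ into $C_k$ parts, we may assume that $\ip{u_i}{u_j}\ge1/2$ for all $i,j$. Fix an index $0$, and let $G$ be the closed convex hull of the points $x_i$ and the ball $B(x_0-4Au_0,A)$. On this ball each $\ell_i$ takes values in $[A,6A]$ and has oscillation $2A$. So $\ell_i\ge0$ on $G$, and its oscillation on $G$ is between $2A$ and $6A$.

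By John's theorem, there is an affine bijection $\Phi$ with $B_{1/k}\subset\Phi G\subset B_1$. Put $y_i=\Phi x_i$ and write
\[ \ell_i(\Phi^{-1}y)=g_i\,(b_i-\ip y{v_i}),\qquad \|v_i\|=1,\quad g_i>0. \]
The bounds on the oscillation give $A\le g_i\le3kA$. Let $\delta=s/A$ and $e_{ij}=\ell_i(x_j)/g_i$. Then $e_{ij}\ge0$ and $e_{ii}\le\delta$.

The point $z_i=y_i+v_i$ belongs to the convex body $G'=\Phi G+B_1\subset B_2$. The point $z_i+e_{ii}v_i$ is not interior to $G'$, because its inner product with $v_i$ is $b_i+1$. Hence $z_i$ is within $\delta$ of $\partial G'$. Now $\partial G'$ is the image of $\partial B_2$ under the nearest point map, which is $1$-Lipschitz, and $\delta\le\sqrt\delta$. So the $z_i$ can be split into $C_k\delta^{-(k-1)/2}$ groups of diameter at most $\sqrt\delta$. Within a group,
\[ e_{ij}+e_{ji}-e_{ii}-e_{jj}=\ip{y_i-y_j}{v_i-v_j}\le\tfrac14\|z_i-z_j\|^2\le\delta . \]
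Therefore $e_{ij}\le3\delta$ and $\ell_i(x_j)\le9ks$.
\end{proof}

For a positive continuous function $g$, let $g^{[s]}(x)=\min_{B(x,s)}g$. In the next theorem every constraint defining a convex set is tightened by a slab of mass at most $\varepsilon$. The bound does not depend on the number of constraints.

\begin{thm}\label{layer}
Let $g$ be a positive continuous probability density on $\R^d$. Consider any family of slabs $S_i=\{y:t_i'<\ip y{u_i}\le t_i\}$, with $\|u_i\|=1$, $t_i'<t_i$ and $\int_{S_i}g\le\varepsilon$. Let
\[ E=\{x:\ip x{u_i}\le t_i\text{ for all }i\}\setminus\{x:\ip x{u_i}\le t_i'\text{ for all }i\}. \]
\begin{itemize}
\item[(a)] If $0<s\le R$, then $\displaystyle\int_{E\cap B_R}g^{[s]}\le C_d\,(R/s)^m\,\varepsilon$.
\item[(b)] If $0<s\le r\le R$ and $0\le t_i'<t_i\le r$ for all $i$, then
\[ \int_{E\cap(B_R\setminus B_{R/2})}g^{[s]}\le C_d\,(r/R)^{1/2}(R/s)^m\,\varepsilon . \]
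\end{itemize}
\end{thm}

\begin{proof}
\emph{Reduction to finitely many thin slabs.} The union of the open sets $H(u_i,t_i')$ is the union of countably many of them. The part of $E$ covered by finitely many of them lies in the set $E$ of that finite subfamily. So we may assume that the family is finite.

Cut each slab into $N$ parallel slabs of equal mass, and tighten all the constraints in $N$ steps. This writes $E$ as a union of $N$ sets of the same type, with $\varepsilon/N$ in place of $\varepsilon$. Since $g>0$, the widths tend to $0$ as $N\to\infty$. The bounds are linear in $\varepsilon$, so we may assume that $w_i:=t_i-t_i'\le s_0:=s/(9d)$ for all $i$. Put $\ell_i(y)=t_i-\ip y{u_i}$. For $x\in E$, choose $i(x)$ with $x\in S_{i(x)}$.

\emph{A flat piece has mass at most $2\varepsilon$.} Call $F\subset E$ flat if $\ell_{i(x)}(y)\le s$ and $\ip{u_{i(x)}}{u_{i(y)}}\ge1/2$ for all $x,y\in F$. Let $J=\{i(x):x\in F\}$, and let $0\in J$ be an index of maximal width. Then $F$ lies in the closed set
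\[ F'=\{x:\ \ell_j(x)\ge0\text{ for all }j\in J,\quad \ell_j(x)\le w_j\text{ for some }j\in J,\quad\ell_0(x)\le s\}. \]
Suppose that $x$ and $x+tu_0$ are in $F'$, with $t\ge0$, and take $j\in J$ with $\ell_j(x)\le w_j$. Then $0\le\ell_j(x+tu_0)\le w_j-t/2$, so $t\le2w_0$. Thus a line parallel to $u_0$ meets $F'$ in a set of length at most $2w_0$. The same line meets $S_0$ in a segment of length $w_0$. On both sets $0\le\ell_0\le s$, so each point of the first is within $s$ of each point of the second. Hence the values of $g^{[s]}$ on the first do not exceed those of $g$ on the second. By Fubini's theorem,
\[ \int_{F'}g^{[s]}\le2\int_{S_0}g\le2\varepsilon . \]

\emph{Proof of (a).} Apply Lemma \ref{cover} to the pairs $(x,\ell_{i(x)})$, $x\in E\cap B_R$, with parameters $A=3R$ and $s_0$. It splits $E\cap B_R$ into $C(R/s)^m$ flat pieces.

\emph{Proof of (b).} By (a), we may assume that $r\le R/16$. After splitting the set into $C_d$ parts, we may also assume that there is a unit vector $e$ with $\ip xe\ge R/4$ at all the points considered. Project them from the origin onto the hyperplane $\{\ip\cdot e=R/4\}$, and call the images $\bar x=\lambda_xx$. Then $1/4\le\lambda_x\le1$. Since $\ell_i(\lambda y)=\lambda\ell_i(y)+(1-\lambda)t_i$ and $0\le t_i\le r$,
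\[ 0\le\tfrac14\ell_{i(x)}(y)\le\ell_{i(x)}(\bar y)\le3R,\qquad \ell_{i(x)}(\bar x)\le r . \]
Write $u_{i(x)}=\beta e+u^\perp$ with $u^\perp\perp e$. From $|\ip x{u_{i(x)}}|\le r$ we get $|\beta|\le1/4+4\|u^\perp\|$, which forces $\|u^\perp\|\ge1/8$. So Lemma \ref{cover} applies inside the hyperplane to the functions $\ell_{i(x)}/\|u^\perp\|$, with $k=d-1$ and parameters $24R$ and $8r$. It gives $C(R/r)^{(d-2)/2}$ classes, in each of which $\ell_{i(x)}(y)\le Cr$.

Now apply the lemma in $\R^d$ to each class, with parameters $Cr$ and $s_0$. The total number of flat pieces is at most $C(R/r)^{(d-2)/2}(r/s)^m=C(r/R)^{1/2}(R/s)^m$.
\end{proof}

\begin{cor}\label{dens}
For every positive continuous probability density $g$, all $0<s\le R$ and all real $a<b$,
\[ \int_{B_R\cap\{a\le D(\cdot,g)<b\}}g^{[s]}\le C_d\,(R/s)^m(b-a). \]
\end{cor}

\begin{proof}
For $0<a<b<1$, use \eqref{wulff} and the slabs between $q_g(u,b)$ and $q_g(u,a)$. The other cases follow because $0<D\le1/2$.
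\end{proof}

For $a=0$ this concerns the mass of low depth, which convex geometers call the wet part, see B\'ar\'any and Larman (1988) and B\'ar\'any et al.\ (2020). What we need is the linear dependence on $b-a$ at every level.

To pass from $g^{[s]}$ to $g$, let $g=\kappa_h*Q$ for any probability $Q$. Under \textbf{(H2)},
\begin{equation}\label{env}
g\le e^Lg^{[h]} .
\end{equation}
Under \textbf{(H1)} alone, $\kappa\one_{B_\lambda}\le C_\lambda\kappa^{[1]}$ for each $\lambda>0$. So, for every Borel set $E$,
\begin{equation}\label{env2}
\int_Eg\le C_\lambda\int_Eg^{[h]}+\PP(\|Z\|>\lambda).
\end{equation}

\section{On the effect of a few outliers}\label{switch}

Let $e=e_1,\dots,e_d$ be the canonical basis, and let $\sigma_R$ be the uniform law on $\partial B_R$. In this section the observations are $X_i=X_i^0+hV_i$, with non-random $V_i\in B_1$. Among the points $X_i^0$:
\begin{itemize}
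\item $N_0$ are independent with law $\sigma_R$, and we put $w=N_0/n$;
\item $N_+$ are equal to $2Re$, and $N_-$ are equal to $-2Re$;
\item the others, called central, are non-random points of $B_{\eta R}$.
\end{itemize}
The next lemma shows that a small difference between $N_+$ and $N_-$ causes one side of the sphere to be trimmed while a cap on the other side is kept.

\begin{lem}\label{sw}
Assume \textbf{(H1)}. There is $c_0=c_0(d)>0$ such that the following holds for all $\eta>0$ that are small enough in terms of $d$ and $\kappa$. Suppose that $h\le\eta R$ and that, for some $t\ge\exp(-\sqrt{R/h})$,
\begin{equation}\label{swc}
\frac{N_-+1}{n}+t\le a\le\frac{N_+}n-t,\qquad \frac{N_+}{n}\le\eta w,\qquad w\,(h/R)^m\le\eta t .
\end{equation}
Then, with probability at least $1/2$,
\[ \Big\langle\Pi_a(\fn)-\frac1n\sum_{i\ \mathrm{central}}X_i,\ e\Big\rangle\ge c_0wR . \]
\end{lem}

\begin{proof}
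Put $Y_i=X_i+hZ$ and $\xi=1+\|Z\|$, so that $\|Y_i-X_i^0\|\le h\xi$. The contribution of the index $i$ to $\ip{\Pi_a(\fn)}e$ is $n^{-1}\E_Z[\ip{Y_i}e\one_{K_n}(Y_i)]$.

Choose $c_1\in(0,1/2)$ such that the polytope with vertices $2e,-e,\pm e_2,\dots,\pm e_d$ contains $B(0,2c_1)$ and $B(e,2c_1)$. By \textbf{(H1)}, for small $\eta$,
\[ \tau:=\E\big[(1+h\xi/R)\one\{h\xi\ge c_1R/2\}\big]\le Ce^{-cR/h}\le\eta t . \]
Note also that \eqref{swc} gives $t\le a\le\eta w$ and $N_0\ge1/\eta$.

\emph{What is kept.} There is $c_2=c_2(d)>0$ such that, with probability at least $3/4$, each ball $B(\pm Re_j,c_1R/2)$, $1\le j\le d$, contains at least $c_2N_0$ of the spherical points. Suppose that this happens. A halfspace that meets $B(0,c_1R)$ or $B(Re,c_1R)$ contains $B(Rz,c_1R)$ for some vertex $z$ of the polytope. If $z=2e$, its $\mu_n$-mass is at least $(1-\tau)N_+/n\ge a$. Otherwise its mass is at least $(1-\tau)c_2w\ge a$. So both balls lie in $K_n$.

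It follows that the positive parts of $\ip{Y_i}e$, for the spherical points, contribute at least $(1-\tau)c_2wR/2\ge c_2wR/4$. It also follows, as $\E Z=0$, that the central points contribute $n^{-1}\sum_{i\ \mathrm{central}}\ip{X_i}e$ up to an error of at most $\tau R\le\eta wR$.

\emph{What is trimmed.} Let $X_i^0=R\theta$ be a spherical point with $\ip\theta e<0$, and suppose that $h\xi\le R/4$. We bound $D(Y_i,\fn)$ by $\mu_n\{y:\ip y\theta\ge R-h\xi\}$. The central points and those at $2Re$ together give this halfspace a mass of at most $\tau$. The points at $-2Re$ and the point $i$ itself give at most $(N_-+1)/n$. Call $U$ the mass given by the other spherical points. A cap of height $x$ on the unit sphere has probability at most $Cx^m$. Averaging over $Z$ and the other points, with $\xi'$ an independent copy of $\xi$,
\[ \E(U\mid\theta)\le Cw\,\E\big[(\xi+\xi')^m\big](h/R)^m\le C\eta t . \]
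By \eqref{swc}, $Y_i\in K_n$ requires $U\ge t-\tau\ge t/2$. Allowing also for the event $h\xi>R/4$, we get $\PP(Y_i\in K_n\mid\theta)\le\tau+C\eta\le C\eta$.

The negative part of $\ip{Y_i}e$ exceeds that of $\ip{X_i^0}e$ by at most $h\xi$. So the total negative contribution of the non-central points has expectation at most
\[ Cwh+2RN_-/n+C\eta wR\le C\eta wR . \]
By Markov's inequality, it is at most $4C\eta wR$ with probability at least $3/4$. The lemma follows with $c_0=c_2/8$.
\end{proof}

From now on we fix such an $\eta$, with $\eta\le\min(c_0,1)/2$.

\section{Consistency}\label{scons}

In this section $h=h_n\in(0,1]$, so $f=\kappa_h*P$ depends on $n$.

\begin{thm}\label{cons}
Assume \textbf{(H1)}.
\begin{itemize}
\item[(a)] If $nh^{d-1}\to\infty$, then for every $P$ and every $a_0>0$,
\[ \sup_{a\ge a_0}\big(\|\Pi_a(\fn)-\Pi_a(f)\|+|M_a(\fn)-M_a(f)|\big)\to0\quad\text{in probability.} \]
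Under \textbf{(H2)} the supremum is $O_P((nh^{d-1})^{-1/2})$.
\item[(b)] There are a compactly supported $P$ and a level $a>0$ such that $\Pi_a(\fn)-\Pi_a(f)$ does not tend to $0$ in probability unless $nh^{d-1}\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Choose $R\ge1$ with $\PP(\|X\|+\|Z\|\ge R)\le a_0/2$. By \eqref{ball} and Chebyshev's inequality, with probability tending to one, $K_a(f)$ and $K_a(\fn)$ lie in $B_R$ for all $a\ge a_0$.

The sets $K_a(f)$ are nested, so they form a Vapnik--Chervonenkis class. By \eqref{jensen}, the first term of \eqref{dec} is $O_P(n^{-1/2})$ uniformly in $a\ge a_0$. In the same way, $\Delta_n=\sup_{u,t}|(\mu_n-\mu)(H(u,t))|$ is $O_P(n^{-1/2})$. The two depths differ by at most $\Delta_n$, so
\[ K_a(\fn)\,\triangle\,K_a(f)\subset\{a-\Delta_n\le D(\cdot,\fn)<a+\Delta_n\}. \]
Apply Corollary \ref{dens} and \eqref{env2} to $g=\fn$. The second term of \eqref{dec} has norm at most
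\[ 2R\,\big[C_\lambda(R/h)^m\Delta_n+\PP(\|Z\|>\lambda)\big]. \]
Since $h^{-m}n^{-1/2}=(nh^{d-1})^{-1/2}$, it suffices to let $n\to\infty$ and then $\lambda\to\infty$. Under \textbf{(H2)}, use \eqref{env} in place of \eqref{env2}.

(b) Take $a=\eta/4$ and $P=(1-2a)\sigma_1+a\delta_{2e}+a\delta_{-2e}$. By symmetry, $\Pi_a(f)=0$. Suppose that $nh^{d-1}\le A^2$ along a subsequence, and put $R=1$ and $t=A/(\eta\sqrt n)$. Eventually $h\le\eta$ and $t\ge\exp(-h^{-1/2})$. By the central limit theorem for $(N_+,N_-)$, the probability of \eqref{swc} stays bounded away from $0$. Condition on the component from which each observation is drawn, and apply Lemma \ref{sw}. Then $\PP(\ip{\Pi_a(\fn)}e\ge c_0/2)$ stays bounded away from $0$ along the subsequence.
\end{proof}

Suppose that $P$ has a density $f_0$ with $\PP(D(X,f_0)=a)=0$, as in Cholaquidis et al.\ (2025). If $h\to0$, then $f\to f_0$ in $L^1$, and so the centring $\Pi_a(f)$ converges to $\Pi_a(f_0)$.

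\section{Asymptotic distribution}\label{stcl}

\begin{thm}\label{tcl}
Let $h>0$ be fixed. Assume \textbf{(H1)}, and in (a) and (b) also \textbf{(H2)}.
\begin{itemize}
\item[(a)] For every $P$ and every $0<a<\max_xD(x,f)$, the sequence $\sqrt n\,(T_a(\fn)-T_a(f))$ converges weakly to a centred normal law.
\item[(b)] Suppose that $\PP(\|X\|>t)=o(t^{-(d+1)})$, as is the case when $\E\|X\|^{d+1}<\infty$. Then, for every sequence of positive levels $a_n\to0$,
\[ \sqrt n\,\big(T_{a_n}(\fn)-T_{a_n}(f)\big)=\frac1{\sqrt n}\sum_{i=1}^n(X_i-\E X)+o_P(1)\ \overset{\mathcal L}{\longrightarrow}\ N(0,\operatorname{Cov}X). \]
\item[(c)] There is a centrally symmetric $P$, with a smooth density and finite moments of all orders less than $d+1$, and there are levels $a_n\to0$ with $na_n\to\infty$, such that $\sqrt n\,(T_{a_n}(\fn)-c_n)$ is not tight for any sequence of vectors $c_n$.
\end{itemize}
\end{thm}

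Replacing $\kappa$ by $\kappa_h$, we take $h=1$ in the proof. Part (a) follows the usual approach through the radial function, see Nolan (1992) and Zuo (2006). The main statements are (b) and (c).

\begin{proof}[Proof of (a)]
Translate so that $D(0,f)>a$. The functions $q=q_f(\cdot,a)$ and $q_n=q_{\fn}(\cdot,a)$ are continuous, and $q>0$. Let $\pi(u,\cdot)$ be the density of $\ip{X+Z}u$. By \textbf{(H2)}, it is positive and its logarithm is $L$-Lipschitz. So $\pi$ is a uniform limit of difference quotients of $-\mu(H(u,t))$, and it is jointly continuous.

By \eqref{jensen} and the Donsker property of halfspaces, $W_n(u,t)=\sqrt n(\mu_n-\mu)(H(u,t))$ is uniformly bounded in probability and asymptotically equicontinuous on compact sets. The identity $\mu_n(H(u,q_n(u)))=\mu(H(u,q(u)))$ then gives, uniformly in $u$,
\[ z_n(u):=\sqrt n\,(q_n(u)-q(u))=\frac{W_n(u,q(u))}{\pi(u,q(u))}+o_P(1). \]
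In particular, $z_n$ is tight in $C(S^{d-1})$.

By \eqref{wulff}, the radial function $\rho$ of $K$ satisfies $1/\rho(v)=\max_u\ip vu/q(u)$. The right-hand side is convex in $v$, and each maximiser $u$ gives a subgradient $u/q(u)$. So the maximiser $u(v)$ is unique for almost every $v\in S^{d-1}$. If $z_n\to z$ uniformly, the radial function $\rho_n$ of $K_n$ therefore satisfies
\[ \sqrt n\,(\rho_n(v)-\rho(v))\to\rho(v)\,z(u(v))/q(u(v)) \]
boundedly and almost everywhere. Also $\fn\to f$ uniformly on compact sets almost surely, by the law of large numbers and \textbf{(H2)}. Using polar coordinates and the tightness of $z_n$, we find that $\sqrt n$ times the last term of \eqref{dec} equals
\[ \int_{S^{d-1}}(\varphi f)(\rho(v)v)\,\rho(v)^d\,\frac{z_n(u(v))}{q(u(v))}\,dv+o_P(1). \]
Hence \eqref{dec} equals $\int\psi\,d(\mu_n-\mu)+o_P(n^{-1/2})$ for a fixed bounded function $\psi$. This integral is a centred average of bounded iid vectors. The central limit theorem and the delta method finish the proof.
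\end{proof}

For (b) we use a standard local maximal inequality, see Corollary 5.1 in Chernozhukov, Chetverikov and Kato (2014). If $\mathcal H$ is a countable family of halfspaces, all contained in a set $S$ and all with $\mu(H)\le a$, then
\begin{equation}\label{local}
\E\sup_{H\in\mathcal H}|\mu_n^*(H)-\mu(H)|\le C_d\Big(\sqrt{\frac{a\Gamma}{n}}+\frac\Gamma n\Big),\qquad \Gamma=\log\Big(3+\frac{\mu(S)}a\Big).
\end{equation}

\begin{proof}[Proof of (b)]
Write $a=a_n$ and $p=d+1=2m+2$. By \textbf{(H1)}, $\mu(\|y\|\ge t)=o(t^{-p})$. Let $\Lambda(g)=\int_{K_a(g)^c}\varphi g$ be the trimmed part. Since $D(\cdot,f)>0$, we have $\Lambda(f)\to0$. Moreover $\int\varphi\,d\mu_n=(1,n^{-1}\sum X_i)$ and $\int\varphi\,d\mu=(1,\E X)$. So it is enough to show that
\begin{equation}\label{goal}
\Lambda(\fn)-\Lambda(f)=o_P(n^{-1/2}).
\end{equation}
Passing to subsequences, we may treat the cases $a<1/n$ and $a\ge1/n$ separately.

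\emph{The case $a<1/n$.} For $g\in\{f,\fn\}$ and $R\ge1$, Corollary \ref{dens} and \eqref{env} give
\[ \E\|\Lambda(g)\|\le CR^{m+1}a+2\int_{\|y\|>R}\|y\|\,d\mu\le C\big(R^{m+1}/n+R^{1-p}\big). \]
With $R=n^{1/(p+m)}$, this is $O(n^{-2d/(3d+1)})$, which is $o(n^{-1/2})$ because $d\ge2$.

\emph{The case $a\ge1/n$.} As in \eqref{dec},
\[ \Lambda(\fn)-\Lambda(f)=\int_{K^c}\varphi\,d(\mu_n-\mu)-\int\varphi\,(\one_{K_n}-\one_K)\,d\mu_n . \]
The first term has second moment at most $n^{-1}\int_{K^c}\|\varphi\|^2d\mu=o(1/n)$. It remains to bound $\int_{K\triangle K_n}\|\varphi\|\,d\mu_n$.

Put $r_{-1}=0$ and $r_j=2^j$ for $j\ge0$. Fix $\zeta\in(0,1)$, and let $R=r_J$ be the largest $r_j$ not exceeding $\zeta a^{-1/p}$. Then $\mu(\|y\|\ge R)=o(a)$. By \eqref{ball} and Markov's inequality, $K\cup K_n\subset B_R$ with probability tending to one. Also $D(0,\fn)\to D(0,f)>0$ in probability, so with probability tending to one $q=q_f(\cdot,a)$ and $q_n=q_{\fn}(\cdot,a)$ are positive. The geometric bounds below are made on these events.

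For $0\le j\le J$, define
\[ \omega_j=\sup\big\{|(\mu_n-\mu)(H(u,t))|:\ u\in S^{d-1},\ t\ge r_{j-1},\ \mu(H(u,t))\le a\big\}. \]
These halfspaces lie in $\{\|y\|\ge r_{j-1}\}$, which has mass at most $Cr_j^{-p}$. Since $a\ge1/n$ and $ar_j^p\le1$, \eqref{jensen} and \eqref{local} give
\begin{equation}\label{om}
\E\omega_j\le C\sqrt{a/n}\;(ar_j^p)^{-1/(4p)},
\end{equation}
with $C$ independent of $\zeta$.

Let $t_j(u)$ be the point nearest to $r_j$ in the closed interval with endpoints $q(u)$ and $q_n(u)$. Put $Q_j=\{x:\ip xu\le t_j(u)\text{ for all }u\}$. These sets increase from $Q_{-1}=K\cap K_n$ to $Q_J\supset K\cup K_n$. Hence
\[ K\triangle K_n\subset\bigcup_{j=0}^J(Q_j\setminus Q_{j-1})\cap B_R . \]
The set $Q_j\setminus Q_{j-1}$ is contained in the set $E$ of Theorem \ref{layer} for the nonempty slabs $\{y:t_{j-1}(u)<\ip yu\le t_j(u)\}$. For such a slab, $r_{j-1}\le t_{j-1}(u)<t_j(u)\le r_j$. Its $\mu_n$-mass is at most $\omega_j$, as we now check.
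\begin{itemize}
\item If $q_n(u)<q(u)$, take $H=H(u,q(u))$. The mass is at most $a-\mu_n(H)=(\mu-\mu_n)(H)$, and $q(u)\ge r_{j-1}$.
\item If $q(u)<q_n(u)$, take $H=H(u,t_{j-1}(u))$. Then $\mu(H)\le a$, and the mass is at most $\mu_n(H)-a\le(\mu_n-\mu)(H)$.
\end{itemize}
Apply Theorem \ref{layer} with $g=\fn$ and $s=1$, using part (a) on $B_{r_j}$ and part (b) on each larger dyadic annulus. With \eqref{env}, this gives
\[ \int_{(Q_j\setminus Q_{j-1})\cap B_R}\|\varphi\|\,d\mu_n\le C\omega_j\sum_{l=j}^Jr_l^{m+1}(r_j/r_l)^{1/2}\le C\omega_j\,r_j^{1/2}R^{m+1/2}. \]
By \eqref{om}, the sum of the right-hand sides over $j$ has expectation at most
\[ \frac C{\sqrt n}\,a^{\frac12-\frac1{4p}}R^{m+\frac12}\sum_{j=0}^Jr_j^{1/4}\le\frac C{\sqrt n}\,(aR^p)^{\frac12-\frac1{4p}}\le\frac{C\zeta}{\sqrt n}. \]
Here we used $m+3/4=p/2-1/4\ge1$. Since $\zeta$ is arbitrary, \eqref{goal} follows.
\end{proof}

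\begin{proof}[Proof of (c)]
Take $R_1$ large and $R_{j+1}=\exp R_j$. Define
\[ w_j=R_j^{-(d+1)}\log R_j,\qquad b_j=\eta w_j/4,\qquad n_j=\lceil R_j^{2m}/w_j\rceil,\qquad t_j=2w_jR_j^{-m}/\eta . \]
Let $P^0$ be $\sum_j\big(w_j\sigma_{R_j}+b_j\delta_{2R_je}+b_j\delta_{-2R_je}\big)$, completed to a probability by an atom at $0$. Let $P$ be the law of $X^0+V$, where $X^0$ has law $P^0$ and $V$ is independent, with a smooth even density supported in $B_1$. Then $P$ has the stated symmetry, smoothness and moments. In particular its variance is finite. Put $a_n=b_j$ for $n_j\le n<n_{j+1}$. Then $a_n\to0$ and $na_n\ge n_jb_j\to\infty$.

Take $n=n_j$. With probability tending to one, no observation comes from a component of index greater than $j$. Call central the observations from the atom at $0$ and from components of index less than $j$. Let $N_0,N_+,N_-$ count those from the three parts of component $j$. With probability tending to one, $w_j/2\le N_0/n\le2w_j$ and $N_+/n\le2b_j$.

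Now $nt_j\to\infty$, and $t_j/\sqrt{b_j/n}$ converges to a finite constant. By the central limit theorem for $(N_+,N_-)$, condition \eqref{swc} with $R=R_j$, $a=b_j$ and $t=t_j$ has probability bounded away from $0$. The other assumptions of Lemma \ref{sw} hold for large $j$. We apply it conditionally on the component labels, the central points and the $V_i$.

By symmetry and finite variance, $n^{-1}\sum_{i\ \mathrm{central}}X_i=O_P(n^{-1/2})$. On the other hand,
\[ \sqrt n\,w_jR_j\ge R_j^{m+1}\sqrt{w_j}=\sqrt{\log R_j}\to\infty . \]
Since $M_a\le1$, we conclude that $\sqrt n\ip{T_{a_n}(\fn)}e\ge c\sqrt{\log R_j}$ with probability bounded away from $0$. By symmetry, the same holds with $-e$ in place of $e$. So no centring makes the sequence tight.
\end{proof}

\section{Gaussian concentration}\label{sconc}

For $p\ge2$, let $\mathcal P_p$ be the set of laws with $\E\|X-\E X\|^p\le1$, and put
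\[ \gamma=\frac{p-1}{p+m}. \]
Observe that $\gamma\ge1/2$ if and only if $p\ge(d+3)/2$. The upper bound also allows contaminated data.

\begin{thm}\label{conc}
Let $p\ge2$ and $0<h\le1$, and assume \textbf{(H1)}.
\begin{itemize}
\item[(a)] Under \textbf{(H2)} there are constants $c,C_1,C$, depending only on $d,p,\kappa$, with the following property. Let $P\in\mathcal P_p$, $\delta\in(0,1)$, $\varepsilon\ge0$ and
\[ C_1\Big(\frac{\log(2/\delta)}n+\varepsilon\Big)\le a\le c\,h^m . \]
Let $\fn$ be computed after at most $\varepsilon n$ observations have been replaced arbitrarily. Then, with probability at least $1-\delta$,
\[ \|T_a(\fn)-\E X\|\le C\Big(\sqrt{\frac{\log(2/\delta)}n}+\Big(\frac a{h^m}\Big)^{\gamma}\Big). \]
\item[(b)] Let $h$ be fixed, and let $a_n\to0$ be any positive levels. There are $c,C>0$ such that, for all large $n$ and without contamination,
\[ \sup_{P\in\mathcal P_p}\PP\Big(\|T_{a_n}(\fn)-\E X\|\ge c\,(a_n+1/n)^\gamma\Big)\ge n^{-C}. \]
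\end{itemize}
\end{thm}

For fixed $h$, $\varepsilon=0$ and $p\ge(d+3)/2$, the level $a=C_1\log(2/\delta)/n$ thus gives an error of at most $C_h\sqrt{\log(2/\delta)/n}$ whenever $\log(2/\delta)\le c_hn$. For $2\le p<(d+3)/2$, part (b) shows that no vanishing levels achieve such a bound at $\delta=n^{-C-1}$. Any fixed $h>1$ is covered by rescaling $\kappa$.

\begin{proof}
(a) We may assume that $\E X=0$. Then $\mu$ has mean $0$ and $\int\|y\|^pd\mu\le C$. Let $\mu_n$ be the smoothed measure of the clean sample, and $\mu_n'$ that of the contaminated one. Put $b=\log(2/\delta)/n$. Choose $R_1=C_2a^{-1/p}$, with $C_2\ge1$, so that $\mu(\|y\|\ge R_1)\le a/8$. Let $R_0=(h^m/a)^{1/(p+m)}$. Then $1\le R_0\le R_1$ and $aR_1\le CR_1^{1-p}\le CR_0^{1-p}$.

If $|\psi|\le A$, then $\int\psi\,d\mu_n$ is an average of iid variables bounded by $A$, with variance at most $\int\psi^2d\mu$. It differs from $\int\psi\,d\mu_n'$ by at most $2\varepsilon A$. By Bernstein's inequality,
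\[ \Big|\int\psi\,d(\mu_n'-\mu)\Big|\le C\Big(b\int\psi^2d\mu\Big)^{1/2}+CA(b+\varepsilon) \]
with probability at least $1-\delta/(d+2)$. We apply this to $\one\{\|y\|\ge R_1\}$, to $\|y\|\one\{R_0<\|y\|\le R_1\}$ and to the coordinates of $y\one_{B_{R_1}}(y)$. If $C_1$ is large, then with probability at least $1-\delta$,
\[ \mu_n'(\|y\|\ge R_1)<a,\qquad\int_{B_{R_1}\setminus B_{R_0}}\|y\|\,d\mu_n'\le CR_0^{1-p},\qquad\Big\|\int_{B_{R_1}}y\,d\mu_n'\Big\|\le C(\sqrt b+R_0^{1-p}). \]
The first bound and \eqref{ball} give $K_n\subset B_{R_1}$. By Corollary \ref{dens} and \eqref{env},
\begin{equation}\label{wet}
\mu_n'(B_{R_0}\setminus K_n)\le C(R_0/h)^ma=CR_0^{-p}.
\end{equation}
Therefore $\|\Pi_a(\fn)\|\le C(\sqrt b+R_0^{1-p})$ and $M_a(\fn)\ge1-a-CR_0^{-p}$. The latter is at least $1/2$ if $c$ is small. Finally, $R_0^{1-p}=(a/h^m)^\gamma$.

(b) Write $a=a_n$, and suppose first that $a\ge2/n$. Put $R=(h^m/(\eta a))^{1/(p+m)}$ and $w_0=(8R)^{-p}$. Let $P$ be $w_0\sigma_R+(\eta w_0/4)\delta_{2Re}$, completed by an atom at $0$. Then $P\in\mathcal P_p$ and $\E X=(\eta w_0R/2)e$.

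As $n\to\infty$ we have $R\to\infty$, $a/w_0\to0$ and $nw_0\to\infty$. So, with probability tending to one, $w_0/2\le N_0/n\le2w_0$ and the assumptions of Lemma \ref{sw} hold with $N_-=0$ and $t=a/2$. With probability at least $1/3$, therefore,
\[ \ip{T_a(\fn)-\E X}e\ge(c_0-\eta)w_0R/2\ge cR^{1-p}\ge ca^\gamma . \]

Suppose now that $a<2/n$. Take $P=(1-w)\delta_0+w\delta_{n^2e}$ with $w=(2n^2)^{-p}$. Then $P\in\mathcal P_p$ and $\|\E X\|\le1$. With probability at least $w^8\ge n^{-C}$, at least eight observations equal $n^2e$. The function $D(\cdot,\kappa_h)$ is continuous and equals $1/2$ at $0$, so it is at least $1/4$ on some ball $B_r$. On this event $K_n$ contains $B(n^2e,r)$, which has $\mu_n$-mass at least $c/n$. Hence $\ip{\Pi_a(\fn)}e\ge cn-h\E\|Z\|$, and the error exceeds $1$ for large $n$.
\end{proof}

\begin{remark}\label{gauss}
For the Gaussian kernel, $\kappa\one_{B_\lambda}\le\exp(3/2)\,\kappa^{[1/\lambda]}$ for all $\lambda\ge1$. Choose $\lambda$ of order $\sqrt{\log(1/a)}$ with $\PP(\|Z\|>\lambda)\le a$. Arguing as for \eqref{env2}, we obtain \eqref{wet} with $h/\lambda$ in place of $h$. This was the only use of \textbf{(H2)}, so Theorem \ref{conc}(a) holds with the same substitution. Thus, with the Gaussian kernel and a fixed bandwidth, Gaussian concentration holds for $p>(d+3)/2$ and fails for $2\le p<(d+3)/2$.
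\end{remark}

\section*{References}
\small

B\'ar\'any, I., Fradelizi, M., Goaoc, X., Hubard, A. and Rote, G. (2020). Random polytopes and the wet part for arbitrary probability distributions. \emph{Ann. H. Lebesgue} 3.

B\'ar\'any, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35.

Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16.

Brunel, V.-E. (2019). Concentration of the empirical level sets of Tukey's halfspace depth. \emph{Probab. Theory Related Fields} 173.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42.

Cholaquidis, A., Fraiman, R., Moreno, L. and Perera, G. (2025). Depth based trimmed means. arXiv:2505.03523.

Cs\"org\H{o}, S., Horv\'ath, L. and Mason, D. M. (1986). What portion of the sample makes a partial sum asymptotically stable or normal? \emph{Probab. Theory Related Fields} 72.

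Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.} 20.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10.

Griffin, P. S. and Pruitt, W. E. (1989). Asymptotic normality and subsequential limits of trimmed sums. \emph{Ann. Probab.} 17.

He, Y. and Einmahl, J. H. J. (2017). Estimation of extreme depth-based quantile regions. \emph{J. R. Stat. Soc. B} 79.

Ilienko, A., Molchanov, I. and Turin, R. (2023). Strong limit theorems for empirical halfspace depth trimmed regions. arXiv:2308.11393.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49.

Maller, R. A. (1988). Asymptotic normality of trimmed means in higher dimensions. \emph{Ann. Probab.} 16.

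Mass\'e, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. \emph{Bernoulli} 10.

Mass\'e, J.-C. (2009). Multivariate trimmed means based on the Tukey depth. \emph{J. Statist. Plann. Inference} 139.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29.

Nolan, D. (1992). Asymptotics for multivariate trimming. \emph{Stochastic Process. Appl.} 42.

Oliveira, R. I., Orenstein, P. and Rico, Z. F. (2025). Finite-sample properties of the trimmed mean. arXiv:2501.03694.

Oliveira, R. I., Rico, Z. F. and Thompson, P. (2026). The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966.

Singha, S., Kratz, M. and Vadlamani, S. (2025). Discriminating tail behavior using halfspace depths: population and empirical perspectives. arXiv:2506.01126.

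Stigler, S. M. (1973). The asymptotic distribution of the trimmed mean. \emph{Ann. Statist.} 1.

Zuo, Y. (2006). Multidimensional trimming based on projection depth. \emph{Ann. Statist.} 34.

\end{document}
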